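# On the Role of Conditioning and Dimension in Tracking a Time-Varying Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the condition number $\kappa$ must appear in the asymptotic tracking error when a smooth strongly convex loss of unknown shape is carried along by an optimum that moves at most $K$ per step. In $\mathbb R^d$, with exact first-order information, we prove that the best deterministic method has worst-case error $\frac12\sqrt{\kappa(1-1/d)}\,K$, up to an additive $5K$, whereas a randomized method has error zero. The randomized method learns a nonlinear preconditioner from the drifting gradients themselves. It also works with noisy data, and it transfers a momentum bound of Bernardi, Lanconelli and Lauria from the isotropic quadratic to every smooth strongly convex loss, with unchanged constants. In infinite dimension, for every $\kappa\ge6$, we compute the minimax error exactly. It is the same for deterministic and randomized methods, is attained by a momentum method, and is asymptotic to $(2\kappa)^{2/3}K/\sqrt3$.

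**Keywords** Time-varying optimization · Tracking error · Preconditioning · Momentum · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C25 · 62L20

## 1 Introduction

### 1.1 Preconditioning in the Static Case

The difficulty of minimizing a $\mu$-strongly convex function with $L$-Lipschitz gradient is governed by the condition number $\kappa=L/\mu$. Gradient descent needs order $\kappa$ iterations to halve the error, while momentum methods need order $\sqrt\kappa$, which is optimal in high dimension [17, 18]. The exact optimal rate is also known [9, 20, 22].

Preconditioning aims to remove this dependence. For a quadratic objective one multiplies the gradient by the inverse Hessian. For a general objective $f$, Maddison et al. [15] apply a nonlinear map to the gradient. The ideal choice is $\psi_f:=(\nabla f)^{-1}$, because

$$
\psi_f\big(\nabla f(x-X)\big)=x-X\qquad\text{for all }x,X. \tag{1}
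$$

Thus a single map turns every translate of $f$ into an isotropic quadratic. Using it, however, requires knowledge of $f$.

### 1.2 Preconditioning in the Dynamic Case

When the optimum $x_t^*$ moves by at most $K$ per step, conditioning affects the asymptotic error as well as the speed of convergence. Madden et al. [14] showed that the worst-case tracking error of gradient descent is of order $\kappa K$. They reached order $\sqrt\kappa K$ with a method that repeatedly queries an old objective. They also proved the lower bound $(\sqrt\kappa-1)K/2$ in infinite dimension, for methods confined to the span of the gradients, and asked whether a lower bound valid at all times exists in finite dimension.

In the stochastic setting, the mean square bounds of [5, 19] contain a drift term of order at least $\kappa^2K^2$. Other recent work designs methods for a known model of the drift [21], or accelerates the tracking of function values without strong convexity [12].

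Bernardi, Lanconelli and Lauria [2] consider the loss $(x-X_t)^2/2$, whose shape is fixed while the mean of the data $X_t$ drifts. They prove that momentum improves the tracking bound of stochastic gradient descent when drift dominates noise. Ill-conditioned quadratics are reduced to this case by a known preconditioner [2, Remarks 2.1 and 2.5], and nonquadratic losses are left open [2, Sect. 2.2].

In this model the shape never changes and the error is measured only as $t\to\infty$. This suggests a question that, to our knowledge, has not been studied: *can the preconditioner be learned while the target moves, so that conditioning has no asymptotic cost?* The obstacle is that each gradient is evaluated at an unknown position relative to the target. We show that the answer is yes for randomized methods in finite dimension. It is no for deterministic methods with exact data, even in the plane, and no for all methods in infinite dimension. In both negative cases we find the cost, including its leading constant.

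## 2 Statement of the Main Results

We work in $\mathbb R^d$, or in $\ell^2$ when $d=\infty$. Fix $0<\mu<L$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient that are minimized at the origin. For $f\in\mathcal F$ consider

$$
\mathfrak l(t,x)=\mathbb E\big[f(x-X_t)\big],\qquad X_t=x_t^*+\varepsilon_t,
$$

where the $\varepsilon_t$ are i.i.d. and centered, with $\mathbb E\|\varepsilon_t\|^2=\sigma^2<\infty$. The target is $x_t^*$. It minimizes $\mathfrak l(t,\cdot)$ when $\sigma=0$, when $f$ is quadratic, or when $f$ is even and the noise is symmetric.

**Assumption 2.1** The sequence $(x_t^*)$ is deterministic and $\|x_{t+1}^*-x_t^*\|\le K$ for all $t$.

A *method* knows $\mu$, $L$ and $K$, but neither $f$ nor the targets. At time $t$ it chooses a point $y_t$, receives

$$
v_t=f(y_t-X_t),\qquad g_t=\nabla f(y_t-X_t),
$$

and returns an estimate $x_t$. Its choices may depend arbitrarily on the answers already received. A *randomized* method makes measurable choices that may also depend on a seed independent of the data. For $\sigma=0$ define

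$$
R_d^{\rm det}:=\inf_{\text{deterministic methods}}\ \sup_{f\in\mathcal F,\ (x_t^*)}\ \limsup_{t\to\infty}\big(\mathbb E\|x_t-x_t^*\|^2\big)^{1/2},
$$

with the targets subject to Assumption 2.1. Define $R_d^{\rm rand}$ in the same way for randomized methods.

Our first theorem concerns deterministic methods. It is proved in Sect. 4.

**Theorem 2.1** *For every finite $d$ and every $\kappa>1$,*

$$
\frac{\kappa-1}{2\sqrt\kappa}\sqrt{1-\frac1d}\;K\ \le\ R_d^{\rm det}\ \le\ \frac{\sqrt\kappa}{2}\sqrt{1-\frac1d}\;K+5K. \tag{2}
$$

*Moreover, when $\sigma=0$, a deterministic method that uses only gradients and always queries its last estimate has asymptotic error at most $\frac{\kappa+1}{2\sqrt\kappa}K$.*

**Remark 2.1** The lower bound comes from $d$ instances that the method never distinguishes. At every time, the error is at least the left side of (2) on one of them. This answers the finite-dimensional question of [14] for deterministic methods that query the current objective. No span condition is needed, and the shape of the objective does not change.

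The second theorem, proved in Sect. 5, shows that randomness removes the obstruction entirely.

**Theorem 2.2** *Let $d$ be finite.*

*(i) There is a randomized method, using only gradients, that produces at each time $t$ a vector $\widehat X_t$ such that*

$$
\lim_{t\to\infty}\mathbb E\|\widehat X_t-X_t\|^2=0 \tag{3}
$$

*for every $f\in\mathcal F$, every target sequence satisfying Assumption 2.1, and every noise law as above. In particular, $R_d^{\rm rand}=0$.*

*(ii) There is a deterministic method, using values and gradients, for which (3) holds whenever the noise law has full support.*

We can now run the Heavy Ball recursion on the reconstructed data.

**Corollary 2.1** *Let $\widehat X_t$ satisfy (3), let $\alpha\in(0,1)$, and set*

$$
x_{t+1}=(1-\alpha)x_t+\alpha\widehat X_{t+1}+(1-\sqrt\alpha)^2(x_t-x_{t-1}),\qquad x_0=x_{-1}=0.
$$

*Then*

$$
\limsup_{t\to\infty}\mathbb E\|x_t-x_t^*\|^2\le\sigma^2\sqrt\alpha\,\frac{2-2\sqrt\alpha+\alpha}{(2-\sqrt\alpha)^3}+K^2\,\frac{4(1-\sqrt\alpha)^2}{\alpha}. \tag{4}
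$$

*Proof* We have $x_t=\sum_{j=0}^{t-1}k_j\widehat X_{t-j}$, where $k_j=\alpha(j+1)(1-\sqrt\alpha)^j$ and $\sum_{j\ge0} k_j=1$. By (3), replacing $\widehat X$ with $X$ changes this sum by $o(1)$ in mean square. The new sum has variance at most $\sigma^2\sum_j k_j^2$. Its bias has norm at most $K\sum_j jk_j+\|x_t^*\|\sum_{j\ge t}k_j$, and the last term tends to zero. Summing the series gives (4). $\square$

The right side of (4) is the bound of [2, Theorem 4.1] for the scalar quadratic. It is therefore attainable for every unknown $f\in\mathcal F$, whatever its condition number.

### 2.1 Interpretation of the Bounds

A target can anticipate a deterministic method and step aside, so that every query misses a slab of width $2K$. Inside this slab the loss can hide a valley of length about $\sqrt{\kappa/2}\,K$. One dimension is spent on the sideways motion. In the other $d-1$, the possible minimizers form a regular simplex, whose circumradius produces the factor $\sqrt{1-1/d}$. Dimension thus has an effect even without noise, unlike in the isotropic experiments of [2, Sect. 3.1].

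A target sequence fixed in advance cannot avoid random queries, and noise in the data has the same effect. For nondegenerate Gaussian noise, the deterministic choice $x_t=\widehat X_t$ from Theorem 2.2(ii) has limiting mean square error $\sigma^2$. For $d\ge2$, the optimal deterministic error is therefore discontinuous at $\sigma=0$: it tends to zero with $\sigma$, but at $\sigma=0$ it obeys (2).

### 2.2 Scope and Limitations

Theorems 2.1 and 2.2 describe the information available in the long run. We claim neither computational efficiency nor a short transient for their methods, and in Theorem 2.2 the queries differ from the estimates. For deterministic methods without function values, we determine the leading constant only up to the factor $\sqrt{1-1/d}$.

## 3 The Optimal Choice of Momentum in Infinite Dimension

Both upper bounds above rely on compactness. Without it the answer changes, and a recursion with constant coefficients becomes optimal. Let $q$ be the minimizer on $(0,1)$ of the strictly convex function

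$$
Q(s):=\Big(\frac\kappa s-\kappa+1\Big)^2+\frac1{1-s^2},
$$

and put

$$
a:=\Big(1-\frac1\kappa\Big)q^2,\qquad \nu:=\frac{\kappa(1-q^2)}{\kappa(1-q^2)+q^2},\qquad R_*:=\frac{(\kappa-1)K}{\sqrt{Q(q)}}.
$$

The following theorem is proved in Sect. 6.

**Theorem 3.1** *Let $\sigma=0$ and $\kappa\ge6$. In every dimension, under Assumption 2.1, the momentum method*

$$
\begin{cases}
y_t=(1-\nu)x_{t-1}+\nu z_{t-1},\\
z_t=y_t-g_t/L,\\
x_t=a\,x_{t-1}+(1-a)(y_t-g_t/\mu)
\end{cases} \tag{5}
$$

*satisfies $\limsup_t\|x_t-x_t^*\|\le R_*$ for every $f\in\mathcal F$ and all $x_0,z_0$. Furthermore,*

$$
R_\infty^{\rm det}=R_\infty^{\rm rand}=R_*,\qquad\text{and}\qquad R_*\sim\frac{(2\kappa)^{2/3}}{\sqrt3}\,K\quad\text{as }\kappa\to\infty .
$$

In particular, for large $\kappa$ the errors $R_d^{\rm det}$ do not converge to $R_\infty^{\rm det}$ as $d\to\infty$. The theorem also shows that the order $\sqrt\kappa K$ of [14] is unattainable in $\ell^2$ when old objectives cannot be queried. The lower bound $R_\infty^{\rm rand}\ge R_*$ holds for all $\kappa>1$, but we do not prove equality for $\kappa<6$.

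**Remark 3.1** Recursion (5) has the form of the triple momentum method [20, 22], for which $1-a$ and $1-\nu$ are both of order $\kappa^{-1/2}$. Here $1-a\sim2(2\kappa)^{-2/3}$ and $1-\nu\sim(2\kappa)^{-1/3}$. The idea of giving up some acceleration to gain robustness appears in [6, 7], and gradients at shifted points are treated as an inexact oracle in [8].

## 4 Proof of Theorem 2.1

In all the proofs we divide $f$ by $\mu$, so that $\mu=1$ and $L=\kappa$, and we write $\Lambda:=\kappa-1$. Other auxiliary symbols are local to each proof.

The lower bound is a resisting oracle argument [17] with smoothed piecewise affine functions, as in [10]. The upper bound uses the central estimate of set-membership estimation [16], with queries chosen to refute competing shapes.

### 4.1 Step One

We collect some standard facts [1, 18]. For $f\in\mathcal F$, the map $\psi_f=(\nabla f)^{-1}$ is the gradient of the conjugate $f^*$, is $1$-Lipschitz, and vanishes at $0$. If $g=\nabla f(u)$, then

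$$
\|g\|\le\kappa\|u\|,\qquad \Big\|u-\frac g\kappa\Big\|\le\Big(1-\frac1\kappa\Big)\|u\|,\qquad \langle g,u\rangle\ge\frac{2\sqrt\kappa}{\kappa+1}\|g\|\|u\|, \tag{6}
$$

$$
\frac{\|g\|^2}{2\kappa}+\frac12\Big\|u-\frac g\kappa\Big\|^2\le f(u)-f(0)\le\langle g,u\rangle-\frac{\|g\|^2}{2\kappa}. \tag{7}
$$

The left inequality in (7) combines the descent lemma with strong convexity at $u-g/\kappa$.

For finite $d$, equip $\mathcal F$ with locally uniform convergence of functions and gradients. The sets $\{h\in\mathcal F:|h(0)|\le C\}$ are compact by the Arzelà–Ascoli theorem. Also, $h\to f$ implies $\psi_h\to\psi_f$ locally uniformly, since

$$
\|\psi_h(g)-\psi_f(g)\|\le\|(\nabla h-\nabla f)(\psi_f(g))\|.
$$

For a closed proper convex function $\phi$, in any dimension, set

$$
F_\phi(u):=\frac12\|u\|^2+\min_p\Big\{\phi(p)+\frac\Lambda2\|u-p\|^2\Big\}.
$$

The minimizer $p=P_\phi u$ is characterized by $\Lambda(u-p)\in\partial\phi(p)$. The function $F_\phi$ is $1$-strongly convex, and its gradient $u+\Lambda(u-P_\phi u)$ is $\kappa$-Lipschitz. We will use the following observation twice.

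**Lemma 4.1** *If $\phi\ge\omega$ are closed proper convex functions that agree at $P_\omega u$, then $F_\phi$ and $F_\omega$ have the same value and gradient at $u$.*

*Proof* The point $P_\omega u$ also solves the minimization problem defining $F_\phi(u)$, with the same value. $\square$

### 4.2 Step Two

We prove the lower bound. Assume $d\ge2$, let $R$ be the left side of (2), and write $p=(p_1,p')\in\mathbb R\times\mathbb R^{d-1}$. Choose the vertices $a_1,\dots,a_d\in\mathbb R^{d-1}$ of a regular simplex, with

$$
\sum_i a_i=0,\qquad\|a_i\|=R,\qquad\langle a_i,a_j\rangle=-\frac{R^2}{d-1}\quad(i\ne j).
$$

Define

$$
\phi_0(p):=\frac{\Lambda K}2|p_1|+\max_j\langle-a_j,p'\rangle,\qquad
\phi_i(p):=\max\Big\{\phi_0(p),\ \frac{\Lambda K^2}4-\langle a_i,p'\rangle\Big\}.
$$

At $p=(0,\kappa a_i/\Lambda)$ both entries of the last maximum equal $\Lambda K^2/(4d)$, so $(0,-a_i)\in\partial\phi_i(p)$. For $u=(0,a_i)$ we have $\Lambda(u-p)=-u$. Hence $p=P_{\phi_i}u$ and $\nabla F_{\phi_i}(u)=0$, so

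$$
f_i:=F_{\phi_i}\big(\cdot+(0,a_i)\big)\in\mathcal F.
$$

If $|u_1|\ge K$, the first coordinate of $P_{\phi_0}u$ has modulus $|u_1|-K/2\ge K/2$. All the $\phi_i$ agree with $\phi_0$ at such a point. By Lemma 4.1, all the $F_{\phi_i}$ have the same value and gradient at $u$ as $F_{\phi_0}$.

Fix a deterministic method and put $b_0=0$. Given its query $y_t$, choose $b_t\in\{b_{t-1}-K,\,b_{t-1}+K\}$ at distance at least $K$ from the first coordinate of $y_t$. Answer with the value and gradient of $F_{\phi_0}$ at $y_t-(b_t,0)$. For every $i$, these are the correct answers for the loss $f_i$ and the targets $x_t^*=(b_t,a_i)$. At every time,

$$
\frac1d\sum_{i=1}^d\|x_t-(b_t,a_i)\|^2\ge R^2.
$$

On one of these instances the error is therefore at least $R$ infinitely often.

### 4.3 Step Three

We now construct the method for the upper bound. For $h\in\mathcal F$, let

$$
\theta_t(h):=y_t-\psi_h(g_t).
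$$

This is where the target would be if the loss were $h$. Let $V_t$ consist of the $h\in\mathcal F$ such that

$$
h(\psi_h(g_s))=v_s\quad(1\le s\le t),\qquad \|\theta_s(h)-\theta_{s-1}(h)\|\le K\quad(2\le s\le t).
$$

The sets $V_t$ are closed, decreasing, and contain $f$. They are compact, because the first answer bounds $h(0)$ through (7).

The compact set $S_t:=\theta_t(V_t)$ contains $x_t^*$. Let $D_t$ be its diameter, and let $x_t$ and $r_t$ be the center and radius of its smallest enclosing ball. Then

$$
\|x_t-x_t^*\|\le r_t,\qquad r_{t+1}\le r_t+K,\qquad D_{t+1}\le D_t+2K. \tag{8}
$$

Starting from $y_1=0$, the method alternates two kinds of query.

- If $t$ is odd, choose $h_1,h_2\in V_t$ with $\|\theta_t(h_1)-\theta_t(h_2)\|=D_t$ and $h_1(0)\le h_2(0)$. Set $y_{t+1}=\theta_t(h_1)$.
- If $t$ is even, set $y_{t+1}=x_t$.

For even $t$, the second inequality in (6) places $S_{t+1}$ in the ball of center $y_{t+1}-g_{t+1}/\kappa$ and radius $(1-1/\kappa)(r_t+K)$. Together with (8), this shows that $(r_t)$ is bounded. So is $(g_t)$, since $\|g_{t+1}\|\le\kappa(2r_t+K)$.

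The decreasing compact sets $V_t$ converge in Hausdorff distance to $V_\infty:=\bigcap_tV_t$. Since $(g_t)$ is bounded, there are numbers $\delta_t\to0$ with the following property: for every $h\in V_t$ there is $\bar h\in V_\infty$ such that

$$
|h(0)-\bar h(0)|\le\delta_t,\qquad\|\theta_t(h)-\theta_t(\bar h)\|\le\delta_t .
$$

The function $\bar h$ is also consistent with the next answer. Writing $K_t:=K+\delta_t$, we obtain

$$
\big\|\psi_{\bar h}(g_{t+1})-\big(y_{t+1}-\theta_t(h)\big)\big\|\le K_t. \tag{9}
$$

### 4.4 Step Four

The first kind of query controls the diameter. Let $t$ be odd, $g=g_{t+1}$, and $u_i=\psi_{\bar h_i}(g)$. By (9),

$$
\|u_1\|\le K_t,\qquad\|u_2\|\ge D_t-K_t.
$$

We have $\bar h_1(u_1)=\bar h_2(u_2)=v_{t+1}$ and $\bar h_1(0)\le\bar h_2(0)+2\delta_t$. Apply the left inequality in (7) to $\bar h_2$ and the right one to $\bar h_1$. This gives

$$
\frac12\Big\|u_2-\frac g\kappa\Big\|^2\le\langle g,u_1\rangle-\frac{\|g\|^2}\kappa+2\delta_t\le\frac\kappa4K_t^2+2\delta_t .
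$$

Since $\|g\|/\kappa\le\|u_1\|\le K_t$, it follows that $D_t\le K\sqrt{\kappa/2}+2K+o(1)$ along odd times. By (8),

$$
\limsup_{t\to\infty}D_t\le K\sqrt{\kappa/2}+4K. \tag{10}
$$

### 4.5 Step Five

The second kind of query removes one dimension. Let $t$ be even and $g=g_{t+1}$. If $g=0$, then (9) gives $r_t\le K_t$. Otherwise put $n=g/\|g\|$. Since $\langle\psi_{\bar h}(g),n\rangle\ge0$ by (6), inequality (9) yields

$$
\langle z,n\rangle\le K_t\qquad\text{for all }z\in S_t-x_t .
$$

The center of a smallest enclosing ball is a convex combination of contact points. Hence there is a random vector $Z$ with values in $S_t-x_t$ such that $\mathbb EZ=0$ and $\|Z\|=r_t$. The variable $\xi=\langle Z,n\rangle$ is centered and satisfies $(K_t-\xi)(r_t+\xi)\ge0$. Therefore $\mathbb E\xi^2\le K_tr_t$.

Jung's theorem [11] states that a set of diameter $D$ in $\mathbb R^k$ lies in a ball of radius $D\sqrt{k/(2k+2)}$. The projection of $Z$ on $n^\perp$ thus lies in a ball of radius $JD_t$, where $J=\sqrt{(d-1)/(2d)}$. Being centered, it has second moment at most $J^2D_t^2$. Consequently

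$$
r_t^2\le J^2D_t^2+K_tr_t,\qquad\text{and so}\qquad r_t\le JD_t+K_t .
$$

Using (10), and (8) for the odd times, we conclude that

$$
\limsup_{t\to\infty}r_t\le\frac K2\sqrt{\kappa(1-1/d)}+(4J+2)K .
$$

Since $4J+2<5$, this proves (2).

For the last assertion of the theorem, replace the value constraints in $V_t$ by $h(0)=0$, and always query $y_{t+1}=x_t$. Now $V_t$ contains $f-f(0)$, and Step Three still gives (9). Put $c=2\sqrt\kappa/(\kappa+1)$, and suppose that $g\ne0$ and $r_t>0$. Some value $z=\theta_t(h)-x_t$ of $Z$ satisfies $\langle z,n\rangle\ge0$. By (6), the angle between $u=\psi_{\bar h}(g)$ and $n$ is at most $\arccos c$. The angle between $u$ and $-z$ is then at least $\arcsin c$, so

$$
c\,r_t\le\|u+z\|\le K_t.
$$

The bound $c\,r_t\le K_t$ is immediate in the remaining cases. Hence $\limsup_t r_t\le K/c$. $\square$

## 5 Proof of Theorem 2.2

Write $\psi=\psi_f$. By (1), $X_t=y_t-\psi(g_t)$, so the task is to estimate $\psi$. We combine diminishing random excitation, familiar from adaptive control [4], with a regression of the input on the output, in the spirit of [13]. When the excitation is uniform on a large ball, the drift affects this regression asymptotically only through an additive constant.

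### 5.1 Step One

Divide time into consecutive epochs of lengths $N_n=n^{2d+4}$, $n\ge1$. At each time $t$ of epoch $n$, draw independently a Bernoulli variable $\chi_t$ of mean $p_n=1/(2n^3)$ and a vector $\zeta_t$ uniform on the centered ball $B_n$ of radius $n$. Starting from $z_1=0$, set

$$
y_t=z_t+\chi_t\zeta_t,\qquad z_{t+1}=z_t-(1-\chi_t)g_t/\kappa .
$$

With $e_t:=X_t-z_t$, we have

$$
\psi(g_t)=\chi_t\zeta_t-e_t. \tag{11}
$$

We first show that $(\|e_t\|^2)$ and $(\|g_t\|^2)$ are uniformly integrable. Put $c_t=1-(1-\chi_t)/\kappa$ and $\Delta_s=\|X_s-X_{s-1}\|$, with $X_0=0$. By (6), $\|e_{t+1}\|\le c_t\|e_t\|+\Delta_{t+1}$, and hence

$$
\|e_t\|\le\sum_{s=1}^tc_s\cdots c_{t-1}\Delta_s.
$$

The $c_t$ are independent of one another and of the data, and $\mathbb Ec_t^4\le c^4$ for some $c<1$. Split each $\Delta_s$ according to whether it exceeds a level $T$. The small parts contribute a variable of $\mathrm L^4$ norm at most $T/(1-c)$. The large parts contribute one of $\mathrm L^2$ norm at most

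$$
\frac1{1-c}\sup_s\big(\mathbb E[\Delta_s^2\mathbf 1_{\Delta_s>T}]\big)^{1/2}.
$$

This tends to zero as $T\to\infty$, because $\Delta_s\le K+\|\varepsilon_s\|+\|\varepsilon_{s-1}\|$ for $s\ge2$. The claim for $e_t$ follows. The claim for $g_t$ then follows from $\|g_t\|\le\kappa(\|e_t\|+\|\chi_t\zeta_t\|)$ and $\mathbb E\|\chi_t\zeta_t\|^2\le1/(2n)$.

### 5.2 Step Two

Fix $g\in\mathbb R^d$. In this step all sums over $t$ run over epoch $n$. Define

$$
I_t:=\chi_t\mathbf 1_{\|g_t-g\|\le1/n},\qquad m_n(g):=\frac{\sum I_t\zeta_t}{\sum I_t},
$$

with $m_n(g)=0$ if the denominator vanishes. We claim that

$$
m_n(g)-m_n(0)\longrightarrow\psi(g)\quad\text{in probability}. \tag{12}
$$

The set $U=\{u:\|\nabla f(u)-g\|\le1/n\}$ contains a ball of radius $1/(\kappa n)$, and its elements have norm at most $\|g\|+1$. Denoting volume by $|\cdot|$, put $\pi=p_n|U|/|B_n|$. Then

$$
N_n\pi\ge n/(2\kappa^d)\longrightarrow\infty.
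$$

Let $\mathcal G_t$ be generated by the whole data sequence and by the random draws made before time $t$. The vector $e_t$ is $\mathcal G_t$-measurable, and (11) gives

$$
\pi_t:=\mathbb E[I_t\mid\mathcal G_t]=p_n\frac{|(U+e_t)\cap B_n|}{|B_n|}\le\pi .
$$

Equality holds when $\|e_t\|\le n-\|g\|-1$. For either choice $\xi_t=1$ or $\xi_t=e_t$, write

$$
\frac{\sum I_t\xi_t}{N_n\pi}-\frac{\sum\xi_t}{N_n}
=\frac{\sum(I_t-\pi_t)\xi_t}{N_n\pi}-\frac1{N_n}\sum\Big(1-\frac{\pi_t}\pi\Big)\xi_t .
$$

The first term on the right is a sum of martingale differences, with second moment at most $\sup_t\mathbb E\|\xi_t\|^2/(N_n\pi)$. The second has expected norm at most $\sup_t\mathbb E[\|\xi_t\|\mathbf 1_{\|e_t\|>n-\|g\|-1}]$. Both bounds tend to zero by Step One.

The averages $\bar e_n=N_n^{-1}\sum e_t$ are bounded in mean square. Taking the ratio of the two cases, we get

$$
\frac{\sum I_te_t}{\sum I_t}-\bar e_n\longrightarrow0\quad\text{in probability}.
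$$

When $I_t=1$, identity (11) gives $\|\zeta_t-e_t-\psi(g)\|\le1/n$. Hence $m_n(g)-\psi(g)-\bar e_n\to0$ in probability. The vector $\bar e_n$ does not depend on $g$, and $\psi(0)=0$. Subtracting the same statement at $g=0$ proves (12).

### 5.3 Step Three

Fix a dense sequence $(g^{(j)})$ in $\mathbb R^d$. For maps $A,B:\mathbb R^d\to\mathbb R^d$, put

$$
\operatorname{dist}(A,B)=\sum_j2^{-j}\min\{1,\|A(g^{(j)})-B(g^{(j)})\|\}.
$$

On the compact class of $1$-Lipschitz maps vanishing at $0$, this metrizes locally uniform convergence. Enumerate a countable dense subset of the class. Let $\widehat\psi_n$ be its first element whose distance from $m_n-m_n(0)$ is within $1/n$ of the infimum. By (12),

$$
\operatorname{dist}(\widehat\psi_n,\psi)\le2\operatorname{dist}\big(m_n-m_n(0),\psi\big)+\frac1n\longrightarrow0\quad\text{in probability}.
$$

During epoch $n+1$ return $\widehat X_t=y_t-\widehat\psi_n(g_t)$, with $\widehat\psi_0=0$. Then

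$$
\|\widehat X_t-X_t\|=\|\widehat\psi_n(g_t)-\psi(g_t)\|\le2\|g_t\|.
$$

Since $(g_t)$ is tight, the left side tends to zero in probability. Uniform integrability of $(\|g_t\|^2)$ gives (3) and proves (i).

### 5.4 Step Four

For (ii), take $\chi_t\equiv0$. The conclusions of Step One remain valid. The vector $y_t-x_t^*=\varepsilon_t-e_t$ is determined by the earlier data and is bounded in mean square. By Fatou's lemma it almost surely has a bounded subsequence.

For an open ball $O$, the function $z\mapsto\mathbb P(z-\varepsilon_1\in O)$ is positive and lower semicontinuous, so it is bounded away from zero on bounded sets. Lévy's conditional Borel–Cantelli lemma shows that $y_t-X_t$ almost surely visits $O$. Using a countable base of balls, we see that $(y_t-X_t)$ is almost surely dense, and hence so is $(g_t)$.

Consider the decreasing compact sets

$$
W_t=\{h\in\mathcal F:\ h(\psi_h(g_s))=v_s\text{ for all }s\le t\}.
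$$

If $h$ belongs to all of them and $(g_t)$ is dense, then $h\circ\psi_h=f\circ\psi$. Recall that $h(\psi_h(g))=\langle g,\nabla h^*(g)\rangle-h^*(g)$. The difference $H=h^*-f^*$ therefore satisfies

$$
\langle g,\nabla H(g)\rangle=H(g)\qquad\text{for all }g.
$$

Thus $H(0)=0$, and $H(rg)/r$ is constant for $r>0$. Its limit as $r\downarrow0$ is $\langle\nabla H(0),g\rangle=0$. Hence $h=f$, and $W_t$ shrinks to $\{f\}$ almost surely.

Let $\widehat X_t$ be the center of the smallest ball containing $\{y_t-\psi_h(g_t):h\in W_t\}$. This compact set depends upper semicontinuously on the queries and answers, so $\widehat X_t$ is measurable. The set contains $X_t$, and therefore

$$
\|\widehat X_t-X_t\|\le\sup_{h\in W_t}\|\psi_h(g_t)-\psi(g_t)\|\le2\|g_t\|.
$$

Tightness and uniform integrability give (3) as in Step Three. $\square$

## 6 Proof of Theorem 3.1

The upper bound uses a potential of the type in [6, 20]. The lower bound follows the zero-chain principle [3, 9, 17], with a chain in which the motion of the target replaces what each query reveals.

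### 6.1 Step One

Set

$$
\tau=\sqrt{1-q^2},\quad m=\frac\kappa{\Lambda q}-1>0,\quad\rho=aq<1,\quad\lambda=\Lambda^2\tau^4,\quad A=\Lambda\tau^4+a\tau^2 .
$$

Directly from the definitions, $a(1+m)=q$ and $A(1-\nu)=a\tau^2$. The derivative $Q'(s)$ has the sign of $s^4-\kappa(\kappa-\Lambda s)(1-s^2)^2$. Hence

$$
q^4=\kappa\big(\kappa(1-q)+q\big)\tau^4, \tag{13}
$$

which is equivalent to $\lambda=\rho/m$. It follows that $\lambda m^2+\tau^2=q(q-a)+\tau^2=1-\rho$, that is,

$$
\frac{1-\rho}\lambda=m^2+\frac1{\Lambda^2\tau^2}=\frac{Q(q)}{\Lambda^2}. \tag{14}
$$

As $\kappa\to\infty$, equation (13) forces $q\to1$ and $\kappa(1-q)\to\infty$, and then $4\kappa^2(1-q)^3\to1$. The quantity in (14) is thus asymptotic to $3(2\kappa)^{-4/3}$. This gives the stated behavior of $R_*$.

The hypothesis $\kappa\ge6$ is needed only to show that

$$
\nu\le q^3. \tag{15}
$$

Since $0.87^4<6\cdot1.65\cdot(1-0.87^2)^2$, we have $Q'(0.87)<0$, so $q>0.87$. Write $\nu=1/(1+r)$ with $r=q^2/(\kappa\tau^2)$. By (13), $r$ is the positive root of $P(x)=x^2-x\tau^2/q-(1-q)$. Moreover,

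$$
P(q^{-3}-1)=(1-q)q^{-6}(1+q-2q^3-q^4).
$$

The last factor is negative at $0.87$ and decreasing on $[0.87,1]$. Hence $r\ge q^{-3}-1$, which is (15).

### 6.2 Step Two

We prove the upper bound. Along the iterates of (5), define

$$
u_t=y_t-x_t^*,\qquad s_t=g_t-u_t,\qquad p_t=u_t-\frac{s_t}\Lambda=\frac\kappa\Lambda(z_t-x_t^*).
$$

The function $h=f-f(0)-\frac12\|\cdot\|^2$ is convex with $\Lambda$-Lipschitz gradient, so

$$
h(u')\ge h(u)+\langle\nabla h(u),u'-u\rangle+\frac1{2\Lambda}\|\nabla h(u')-\nabla h(u)\|^2 .
$$

Put $\varphi_t=h(u_t)-\|s_t\|^2/(2\Lambda)$. Taking $(u,u')$ to be $(0,u_t)$, $(u_t,0)$ and $(u_t,u_{t-1})$ gives, for $t\ge2$,

$$
0\le\varphi_t\le\langle s_t,p_t\rangle,\qquad\varphi_t-\varphi_{t-1}\le\langle s_t,p_t-p_{t-1}\rangle. \tag{16}
$$

Let $e_t=x_t^*-x_t$, $\Delta=x_t^*-x_{t-1}^*$, $n=\Delta+s_t/\Lambda$ and $\rho_1=\nu\Lambda/\kappa$. The first and third lines of (5) become

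$$
p_t-\rho_1p_{t-1}=-(1-\nu)e_{t-1}-n,\qquad e_t=a(e_{t-1}+n)+\tau^2s_t. \tag{17}
$$

By (15), $\rho_1\le\rho$. Combining the two upper bounds in (16) with weights $1-\rho_1$ and $\rho_1$, and using $\varphi_{t-1}\ge0$, we find

$$
\varphi_t-\rho\varphi_{t-1}\le-\langle s_t,(1-\nu)e_{t-1}+n\rangle .
$$

Next expand the squares of $e_t$ in (17) and of $\Delta=n-s_t/\Lambda$. The terms in $\|s_t\|^2$ cancel, leaving

$$
\|e_t\|^2-\lambda\|\Delta\|^2=a^2\|e_{t-1}+n\|^2-\lambda\|n\|^2+2A\langle s_t,(1-\nu)e_{t-1}+n\rangle .
$$

Finally, Young's inequality gives

$$
a^2\|e_{t-1}+n\|^2\le a^2(1+m)\Big(\|e_{t-1}\|^2+\frac{\|n\|^2}m\Big)=\rho\|e_{t-1}\|^2+\lambda\|n\|^2 .
$$

The last three displays imply

$$
\|e_t\|^2+2A\varphi_t\le\rho\big(\|e_{t-1}\|^2+2A\varphi_{t-1}\big)+\lambda K^2 .
$$

Since $\varphi_t\ge0$, we obtain $\limsup_t\|e_t\|^2\le\lambda K^2/(1-\rho)$, which equals $R_*^2$ by (14).

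### 6.3 Step Three

We construct the loss for the lower bound from an orthonormal sequence $(o_t)_{t\ge1}$, to be chosen later. Let $\Pi_t$ be the orthogonal projection on the span of $o_1,\dots,o_{t-1}$. Let $T_t$ be the orthogonal projection on the closed span of $o_t,o_{t+1},\dots$. Define

$$
w_t=\tau\sum_{i>t}q^{i-t-1}o_i,\qquad n_t=\frac q\tau o_t-w_t .
$$

Then

$$
\|w_t\|=1,\qquad w_{t-1}=\tau o_t+qw_t,\qquad\|n_t\|=\frac1\tau,\qquad n_t\perp w_{t-1}.
$$

Fix $\delta\in(0,1)$ and put

$$
c=1+m,\qquad k_t=cw_{t-1}+\delta o_t,\qquad\beta=\frac12\langle n_t,k_t\rangle=\frac{\delta q}{2\tau}.
$$

Starting from $\phi_0=0$, define

$$
\omega_t(p)=\phi_{t-1}(\Pi_tp+k_t)+\langle n_t,p\rangle-\beta,\qquad\phi_t=\max\{\phi_{t-1},\omega_t\},\qquad\phi=\sup_t\phi_t .
$$

By induction, $\phi_{t-1}$ is a finite maximum of affine functions with slopes $b-\xi w_{t-1}$, where $b$ lies in the range of $\Pi_t$ and $0\le\xi\le1$. Indeed, such a slope equals $(b-\xi\tau o_t)-\xi qw_t$, and the slopes of $\omega_t$ have the form $b+n_t$.

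Replacing $p$ by $\Pi_tp+k_t$ changes each of these affine functions by $\xi\,\iota_t(p)$, where $\iota_t(p)=\langle w_{t-1},p-k_t\rangle$. Therefore

$$
\min\{0,\iota_t(p)\}\le\omega_t(p)-\phi_{t-1}(p)-\langle n_t,p\rangle+\beta\le\max\{0,\iota_t(p)\}. \tag{18}
$$

Since $\langle w_{t-1},k_t\rangle\ge c$, taking $p=0$ shows that $\phi(0)=0$. Thus $\phi$ is closed, proper, convex and nonnegative, and $f:=F_\phi$ belongs to $\mathcal F$.

Let $\eta=\min\{\beta\tau/2,\ c(1-q)\}$, so that $0<\eta<\delta$. We claim that

$$
\|T_tp-k_t\|\le\eta\quad\Longrightarrow\quad\phi(p)=\omega_t(p). \tag{19}
$$

For such a point, the left inequality in (18) gives

$$
\omega_t(p)-\phi_{t-1}(p)\ge\beta-\eta-\eta/\tau\ge0.
$$

For $j>t$ we have $T_jk_t=cq^{j-t}w_{j-1}$. Hence $\iota_j(p)\le cq+\eta-c\le0$ and $\langle n_j,p\rangle\le\eta/\tau\le\beta$. The right inequality in (18) gives $\omega_j(p)\le\phi_{j-1}(p)$. This proves (19).

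### 6.4 Step Four

Define the targets by

$$
x_0^*=-w_0,\qquad x_t^*=x_{t-1}^*-\big(mw_{t-1}+n_t/\Lambda+\delta o_t\big).
$$

By (14) and $n_t\perp w_{t-1}$, their increments have norm at most $K_\delta:=\sqrt{Q(q)}/\Lambda+\delta$. Since $cq-1/\Lambda=1$, induction gives

$$
T_tx_t^*=-k_t-n_t/\Lambda,\qquad T_{t+1}x_t^*=-w_t. \tag{20}
$$

The function $\omega_t$ is the sum of $\langle n_t,p\rangle$ and a function of $\Pi_tp$. Hence

$$
T_tP_{\omega_t}(y-x_t^*)=T_t(y-x_t^*)-n_t/\Lambda=k_t+T_ty .
$$

Put $G_t:=F_{\omega_t}(\cdot-x_t^*)$. By (19) and Lemma 4.1, the functions $f(\cdot-x_t^*)$ and $G_t$ have the same value and gradient at every $y$ with $\|T_ty\|\le\eta$.

The same decomposition shows that $G_t(y)$ is the sum of $\frac12\|y\|^2$, of $\langle n_t-x_t^*,y\rangle$, and of a function of $\Pi_ty$. By (20), $T_{t+1}(n_t-x_t^*)=0$. Consequently

$$
G_t(y)=\frac12\|y\|^2+\Gamma_t\big(\langle y,o_1\rangle,\dots,\langle y,o_t\rangle\big), \tag{21}
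$$

where $\Gamma_t$ does not depend on the choice of the orthonormal sequence.

### 6.5 Step Five

Fix a randomized method for the drift bound $K_\delta$, and run it with the answers at time $t$ taken from $G_t$. By (21), once $o_1,\dots,o_{t-1}$ are fixed, the vectors $y_1,\dots,y_t,x_1,\dots,x_{t-1}$ are functions of the seed alone.

Along any infinite orthonormal sequence, the inner products with these vectors tend to zero for every seed. We can therefore choose a deterministic unit vector $o_t$, orthogonal to its predecessors, such that with probability at least $1-\delta2^{-t}$ all its inner products with these vectors have modulus at most $\eta2^{-t}$.

This defines the whole sequence $(o_t)$, and with it a single loss and a single target sequence. With probability at least $1-\delta$,

$$
\|T_ty_t\|\le\eta\quad\text{and}\quad\|T_{t+1}x_t\|\le\eta\qquad\text{for all }t.
$$

On this event, Step Four shows by induction that the run coincides with the true run on $f$ and $(x_t^*)$. By (20), it satisfies $\|x_t-x_t^*\|\ge1-\eta$. Thus

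$$
\mathbb E\|x_t-x_t^*\|^2\ge(1-\delta)^3\qquad\text{for all }t.
$$

The rescaling $f\mapsto s^2f(\cdot/s)$ preserves $\mathcal F$ and shows that $R_\infty^{\rm rand}$ is proportional to $K$. Hence $R_\infty^{\rm rand}\ge(1-\delta)^{3/2}K/K_\delta$, and letting $\delta\to0$ gives $R_\infty^{\rm rand}\ge R_*$. The same argument applies to deterministic methods. Together with Step Two, this completes the proof. $\square$
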